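# Global synchronization and semistability of Kuramoto networks with a dominant spanning tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two coupled Kuramoto oscillators synchronize from every initial condition as soon as a phase-locked state exists. We give a condition for synchronization from every initial condition in networks with symmetric, non-uniform coupling, with a constant that is independent of the number $N$ of oscillators. Let the natural frequencies lie in an interval of length $D$. Suppose that some spanning tree has algebraic connectivity at least $200(D+\delta)$, where $\delta$ bounds the gain per oscillator that the remaining edges carry across the cuts of the tree. Then every solution converges to a phase-locked state, and almost every solution converges to the unique stable one. Consequently, on any connected graph, gains that provide a locked state in a half-circle for all such frequencies can be replaced by globally synchronizing gains, supported on a spanning tree, at $O(\log^2N)$ times the cost. For stars and chains, an absolute multiple of the gains needed to lock all such frequencies suffices. For general trees it does not. Finally, lower bounds on the gains can guarantee global synchronization if and only if the graph is a tree.

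## I. Introduction

A network of clocks or generators is often expected to synchronize without any control over its initial state. The Kuramoto model is the standard setting for this problem. Most results about it either establish that a synchronized state exists or estimate part of its basin of attraction. This leaves the question of how much more coupling is needed for every solution to synchronize.

In [1], Krishnan, Mahindrakar and Hiremath call this property *global synchronization*. They prove it for two oscillators under the exact locking condition. For connected networks of $N$ oscillators they seek conditions on the individual gains, and restrict the initial phases to a half-circle. The present paper takes up their problem without that restriction.

Conditions based on the algebraic connectivity $\lambda_2$ go back to [2]. In [3], the authors require $\lambda_2$ to exceed the 2-norm of all pairwise frequency differences, which can be of order $ND$, and obtain a region of attraction inside a half-circle. On trees, the exact condition for the existence of a locked state is known [4], [5], and identical oscillators synchronize almost globally [6]. For non-identical oscillators, existence does not imply global synchronization even with three nodes [7]. In [8], the authors treat all-to-all gains $K/N$. They prove locking from almost all initial phases when $K>1.6ND$, and observe that for $N\ge4$ no value of $K$ works for all frequencies and all initial phases. Global criteria of another kind, in the form of frequency-domain or matrix inequalities, come from the theory of pendulum-like systems [9] and its application to microgrids [10]. We know of no earlier condition for undirected networks that covers every initial state and loses no factor depending on $N$.

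The authors of [1] also regard the frequency differences as state variables. The natural frequencies then enter only through the initial state, the equilibria form a continuum, and the relevant notion of stability is semistability [11]. We state our main result in these terms as well.

The main result, Theorem IV.1, applies to every network with a spanning tree $T$ such that $\lambda_2(T)\ge200(D+\delta)$, where $\delta$ measures the gains off the tree. Its proof corrects the energy by a periodic term, as in the Bakaev–Guzh technique described in [9]. The new step is to place the correction on pairs of oscillators that need not be adjacent, and to choose the pairs so that no oscillator carries more than a bounded share of it. A maximal inequality then controls the error uniformly in $N$. Theorem IV.2 applies the result to the choice of gains on an arbitrary connected graph.

Section II introduces the model. Section III illustrates the method on the star. Section IV treats the general network, the cost of global synchronization and the open chain. Section V gives two examples that limit possible extensions, and Section VI concludes.

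### A. Notations and preliminaries

We write $\|\cdot\|$ for the 2-norm, $\mathbf 1_A$ for the indicator vector of a set $A$, and $t_+=\max(t,0)$. The *spread* of a vector is the difference between its largest and smallest entries. The Laplacian $L$ of a graph with weights $a_{ij}$ is defined by $y^\top Ly=\sum_{i<j}a_{ij}(y_i-y_j)^2$, and $\lambda_2$ is its second smallest eigenvalue. For an edge $e$ of a tree $T$, we denote by $n_e$ the number of vertices in the smaller component of $T-e$. We often use the inequality $|\sin(x+y)|\le|\sin x|+|\sin y|$.

### B. Background results

**Definition I.1** ([11]). An equilibrium is *semistable* if every solution starting in some neighbourhood of it converges to a Lyapunov stable equilibrium.

The following classical results are used without proof.

1. *Doob's inequality.* Take a nested sequence of partitions of $\{1,\dots,N\}$, and let $M_i$ be the largest average of $|v|$ over a cell containing $i$. Then $\|M\|\le2\|v\|$.
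2. *Hardy's inequality.* We have $\sum_k\big(k^{-1}\sum_{i\le k}|v_i|\big)^2\le4\|v\|^2$.
3. *Bourgain's theorem* [12]. Every $N$-point metric space has a map $f$ into Euclidean space with $d(i,j)/\rho\le\|f_i-f_j\|\le d(i,j)$ and $\rho=O(\log N)$. The least such $\rho$ is the *Euclidean distortion*.
4. *Fenichel's theorems* [13]. A compact, normally hyperbolic invariant manifold without boundary persists under $C^1$-small perturbations. Further, consider a smooth system $\dot p=f(p,q,1/n)$, $\dot q=ng(p,q,1/n)$. Suppose that $g(p,q_0(p),0)=0$ on a compact domain and that $\partial_qg$ is Hurwitz there. Then for large $n$ there is a locally invariant graph $q=q_n(p)$, and $q_n\to q_0$ in $C^1$.

## II. Kuramoto model

Consider $N\ge2$ oscillators governed by
$$\dot\theta_i=\omega_i+\sum_{j}a_{ij}\sin(\theta_j-\theta_i),\qquad a_{ij}=a_{ji}\ge0. \tag{1}$$
In the notation of [1], $a_{ij}=K_{ij}/N$. The edges of the network graph are the pairs with $a_{ij}>0$. Throughout, $D>0$ is an upper bound on the spread of $\omega$. Passing to a rotating frame, we may assume $\sum_i\omega_i=0$, so that $|\omega_i|\le D$. Then
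$$\dot\theta=v(\theta):=\omega-\nabla U(\theta),\qquad U=-\sum_{i<j}a_{ij}\cos(\theta_i-\theta_j),$$
and $\sum_iv_i=0$.

States that differ by a common rotation are identified. A *locked state* is a zero of $v$. It is *nondegenerate* if $\nabla^2U$ is nonsingular on $\mathbf 1^\perp$. The network *globally synchronizes* if $v(\theta(t))\to0$ for every initial condition. We will establish the following stronger property.

**(S)** There are exactly $2^{N-1}$ locked states, all nondegenerate, and exactly one is stable. Every solution converges to a locked state, and almost every solution converges to the stable one.

Suppose that the graph is a tree. Let $x_e$ be the phase difference across $e$, and let $p_e$ be the sum of the $\omega_i$ on the corresponding side. The locked states are the solutions of $a_e\sin x_e=p_e$ [4], [5]. Hence they exist for all $\omega$ of spread at most $D$ if and only if
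$$a_e\ge D\,n_e(N-n_e)/N\quad\text{for every edge }e. \tag{2}$$
The right side lies between $Dn_e/2$ and $Dn_e$. If (2) is strict, there are $2^{N-1}$ locked states, all nondegenerate, and exactly one is stable.

**Lemma II.1.** Let $W$ be a $C^1$ function on the torus with $\dot W\le-c\|v\|^2$ for some $c>0$. Then every solution satisfies
$$\int_0^\infty\|v\|^2dt\le(\max W-\min W)/c,$$
and the network globally synchronizes. If all locked states are nondegenerate, then every solution converges to one of them, and almost every solution converges to a stable one.

*Proof.* The bound follows by integration. Since $\dot v$ is bounded, it gives $v\to0$. Nondegenerate locked states are finite in number and limit sets are connected, so each solution converges. The Jacobian is symmetric, so these states are hyperbolic. The stable manifolds of the unstable ones have measure zero. ∎

The energy $U-\omega^\top\theta$ decreases at rate $\|v\|^2$, but it is not defined on the torus. We modify it as follows. For $0\le\epsilon<2/\pi$, put
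$$\eta(x)=\kappa\,(|\sin x|-\epsilon)_+,\qquad s(x)=\int_0^x(1-\eta(t))\,dt,$$
where $\kappa$ is chosen so that $\eta$ has mean one. Then $\kappa\le(2/\pi-\epsilon)^{-1}$. The function $s$ is $\pi$-periodic with $s'\le1$, so $\max s-\min s\le\pi$.

**Lemma II.2.** Let the matrix $P$ satisfy $\sum_j(P_{ij}-P_{ji})=\omega_i$ for all $i$. Then $W=U-\sum_{i,j}P_{ij}\,s(\theta_i-\theta_j)$ is $C^1$ on the torus, and
$$\dot W=-\|v\|^2+\sum_{i,j}P_{ij}\,\eta(\theta_i-\theta_j)(v_i-v_j). \tag{3}$$

*Proof.* We have $\dot U=\omega^\top v-\|v\|^2$ and $\sum_{i,j}P_{ij}(v_i-v_j)=\omega^\top v$. Substituting $s'=1-\eta$ gives (3). ∎

## III. Global synchronization of the star network

If $P$ were supported on the edges of a star, the velocity of the hub would occur in $N-1$ terms of (3), each with weight up to $D$. We spread $P$ over all pairs instead.

**Proposition III.1.** A star whose gains are all at least $6D$ has property (S).

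*Proof.* Let vertex $1$ be the hub. The equation of a leaf $i$ gives $|\sin(\theta_i-\theta_1)|\le(D+|v_i|)/(6D)$, and this is trivially true for $i=1$. Thus, for all $i$ and $j$,
$$|\sin(\theta_i-\theta_j)|\le\frac13+\frac{|v_i|+|v_j|}{6D}.$$
Take $\epsilon=1/3$, so that $\kappa<10/3$. Put $P_{ij}=(\omega_i-\omega_j)/N$ for $i<j$, and $P_{ij}=0$ otherwise. The sum in (3) is at most
$$\frac{\kappa}{6N}\sum_{i<j}(|v_i|+|v_j|)\,|v_i-v_j|\le\frac{\sqrt2\,\kappa}{6}\|v\|^2\le\frac45\|v\|^2.$$
Here we used the Cauchy–Schwarz inequality with $\sum_{i<j}(|v_i|+|v_j|)^2\le2N\|v\|^2$ and $\sum_{i<j}(v_i-v_j)^2=N\|v\|^2$. Since (2) is strict, Lemma II.1 gives (S). ∎

**Remark III.1.** If a network on any graph has a locked state for every $\omega$ of spread at most $D$, then $\sum_ja_{ij}\ge D(N-1)/N$ at each vertex. Its total gain is therefore at least $D(N-1)/2$. The star achieves global synchronization with twelve times this amount.

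## IV. N-Oscillator network

Consider a connected network with a spanning tree $T$, and call the remaining edges *chords*. Let $\lambda_2(T)$ be the algebraic connectivity of $T$ with its gains. Let $\delta$ be the least number such that, for every $e\in T$, the chords joining the two components of $T-e$ have total gain at most $\delta n_e$. Thus $\delta=0$ for a tree, and in general $\delta$ is at most the largest total chord gain at a vertex. Until the end of subsection IV-A we assume
$$\lambda_2(T)\ge200\,(D+\delta). \tag{4}$$
We put $\tau=2/\lambda_2(T)$, so that $\tau(D+\delta)\le1/100$.

Root $T$ at a centroid $r$, that is, a vertex whose removal leaves components of at most $N/2$ vertices. Let $\hat k$ be the parent of $k$, with $\hat r=r$. Let $T_k$ consist of $k$ and its descendants, and put $n_k=|T_k|$. A vertex counts as its own ancestor. For $k\ne r$, write $a_k=a_{k\hat k}$ and $x_k=\theta_k-\theta_{\hat k}$. Define the *height* $h$ by
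$$h_r=0,\qquad h_k-h_{\hat k}=n_k/a_k. \tag{5}$$

**Lemma IV.1.** Every vector $y$ with $y_r=0$ satisfies
$$\|y\|^2\le\tau\sum_{k\ne r}a_k(y_k-y_{\hat k})^2. \tag{6}$$
For every vertex $k$, the average of $h-h_{\hat k}$ over $T_k$ is at most $\tau$. In particular, $n_k/a_k\le\tau$ for $k\ne r$.

*Proof.* If $y$ is supported on at most $N/2$ vertices, its projection on $\mathbf 1^\perp$ has squared norm at least $\|y\|^2/2$, and (6) follows. Adding these inequalities over the components of $T-r$ proves (6) in general.

Now take $y=(h-h_{\hat k})\mathbf 1_{T_k}$. The sum on the right of (6) equals $\sum_{j\in T_k\setminus\{r\}}n_j^2/a_j$, which is $\sum_iy_i$. Hence
$$\Big(\sum_iy_i\Big)^2\le n_k\|y\|^2\le n_k\tau\sum_iy_i.$$
This bounds the average. The last claim holds because $y\ge n_k/a_k$ on $T_k$. ∎

The next lemma supplies the matrix $P$. It uses only pairs that are close in height to a common ancestor, and it places a load of order $D$ on each oscillator.

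**Lemma IV.2.** There is a matrix $P$ with the following properties.

(i) $\sum_j(P_{ij}-P_{ji})=\omega_i$ for all $i$.

(ii) Every row sum and every column sum of $(|P_{ij}|)$ is at most $2D$.

(iii) If $P_{ij}\ne0$, then $i$ and $j$ have a common ancestor $b$ with $h_i-h_b\le4\tau$ and $h_j-h_b\le2\tau$.

*Proof.* For a vertex $k$, put
$$B_k=\{i\in T_k:\ h_i-h_{\hat k}\le2\tau\}.$$
Lemma IV.1 and Markov's inequality give $|B_k|\ge n_k/2$ and $k\in B_k$. Since $h$ increases away from the root, $T_k\setminus B_k$ is a disjoint union of subtrees $T_l$ with $\hat l\in B_k$. Call these vertices $l$ the *successors* of $k$. Starting from $r$ and taking successors repeatedly, we obtain blocks $B_k$ that partition the vertex set.

For $i,j\in B_r$, put $P_{ij}=\omega_i/|B_r|$. If $B_k$ is a block and $l$ is a successor of $k$, put
$$P_{ij}=\frac{q_i}{|B_k|},\qquad q_i=\omega_i+\frac1{|B_l|}\sum_{m\in T_l\setminus B_l}\omega_m\qquad(i\in B_l,\ j\in B_k).$$
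All other entries are zero. Note that $\sum_{i\in B_l}q_i=\sum_{m\in T_l}\omega_m$ and $|q_i|\le Dn_l/|B_l|\le2D$.

Let $j\in B_k$ with $k\ne r$. Row $j$ sums to $q_j$, and column $j$ sums to $|B_k|^{-1}\sum_{m\in T_k\setminus B_k}\omega_m=q_j-\omega_j$. For $j\in B_r$, the row sums to $\omega_j$ and the column sums to $|B_r|^{-1}\sum_m\omega_m=0$. This proves (i).

The absolute row sums are $|q_i|$ or $|\omega_i|$. Since $\sum_{i\in B_l}|q_i|\le Dn_l$, the absolute column sums in $B_k$ are at most $Dn_k/|B_k|\le2D$. This proves (ii).

For (iii), let $j\in B_k$ and take $b=\hat k$. The case $i,j\in B_r$ is immediate. If $i\in B_l$ for a successor $l$ of $k$, then
$$h_i-h_b=(h_i-h_{\hat l})+(h_{\hat l}-h_b)\le4\tau.\qquad∎$$

Summing (1) over $T_k$, for $k\ne r$, gives
$$a_k\sin x_k=\sum_{i\in T_k}(\omega_i-v_i)+w_k,\qquad|w_k|\le\delta n_k, \tag{7}$$
where $w_k$ is the contribution of the chords leaving $T_k$.

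**Lemma IV.3.** With $P$ as in Lemma IV.2 and $\epsilon=0.06$, we have $\dot W\le-\|v\|^2/7$ on the whole torus.

*Proof.* Let $M_i$ be the largest average of $|v|$ over a subtree $T_k$ containing $i$. The subtrees rooted in a given generation, together with the singletons of earlier generations, form a partition of the vertices. These partitions are nested, so Doob's inequality gives $\|M\|\le2\|v\|$.

By (7), $|\sin x_k|\le(n_k/a_k)(D+\delta+M_i)$ whenever $i\in T_k$. Adding along the path from an ancestor $b$ to $i$ yields
$$|\sin(\theta_i-\theta_b)|\le(h_i-h_b)(D+\delta+M_i).$$
If $P_{ij}\ne0$, property (iii) therefore gives
$$|\sin(\theta_i-\theta_j)|\le6\tau(D+\delta)+2\tau(2M_i+M_j).$$
The first term is at most $\epsilon$. Hence the sum in (3) is at most
$$2\kappa\tau\sum_{i,j}|P_{ij}|\,(2M_i+M_j)(|v_i|+|v_j|).$$

Expanding the product gives four sums, with coefficients $2,2,1,1$. By (ii) and the Cauchy–Schwarz inequality, each sum is at most $2D\|M\|\|v\|\le4D\|v\|^2$. Since $\kappa<7/4$, the total is at most $48\kappa\tau D\|v\|^2\le0.84\|v\|^2$. ∎

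**Lemma IV.4.** There are exactly $2^{N-1}$ locked states. All are nondegenerate, and exactly one is stable.

*Proof.* Use $x=(x_k)_{k\ne r}$ as coordinates. By (7), $v=0$ is equivalent to $\sin x_k=g_k(x)$ for all $k\ne r$, where
$$g_k=\frac1{a_k}\Big(\sum_{i\in T_k}\omega_i+w_k\Big),\qquad|g_k|\le\tau(D+\delta)\le\frac1{100}.$$
Every locked state thus lies in the interior of one of the disjoint boxes
$$Q_\sigma=\{x:\ |x_k-\sigma_k|\le\pi/3\text{ for all }k\},\qquad\sigma\in\{0,\pi\}^{N-1}.$$
Each box contains a locked state, by Brouwer's theorem for the map with components $\sigma_k+\cos\sigma_k\arcsin g_k(x)$.

We next bound the contribution of the chords to the Hessian of $U$. Let $y_r=0$ and $\xi_k=y_k-y_{\hat k}$. The tree path between the ends of a chord $ij$ consists of two branches descending from a common ancestor. So $(y_i-y_j)^2$ is at most twice the sum, over these branches, of $(\sum_k|\xi_k|)^2$. The chords for which $k$ and $l$ lie on the same branch have total gain at most $\delta|T_k\cap T_l|$. Using (6), we get
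$$\sum_{\text{chords}}a_{ij}(y_i-y_j)^2\le2\delta\Big\|\sum_{k\ne r}|\xi_k|\mathbf 1_{T_k}\Big\|^2\le2\delta\tau\sum_{k\ne r}a_k\xi_k^2.$$

In the variables $\sqrt{a_k}\,x_k$, the Hessian on $Q_\sigma$ therefore differs from the orthogonal matrix $\operatorname{diag}(\cos\sigma_k)$ by at most $1/2+1/50<1$ in operator norm. Hence the gradient of $U-\omega^\top\theta$ is injective on the convex set $Q_\sigma$. Moreover, the Hessian is nonsingular and has the signature of $\operatorname{diag}(\cos\sigma_k)$. It is positive definite exactly when $\sigma=0$. ∎

### A. Global synchronization and semistability

**Theorem IV.1.** Every network with a spanning tree satisfying (4) has property (S). Moreover, every solution satisfies
$$\int_0^\infty\|v\|^2dt\le14\Big(\sum_{i<j}a_{ij}+\pi ND\Big).$$

*Proof.* Combine Lemmas II.1, IV.3 and IV.4. Since $\sum_{i,j}|P_{ij}|\le2ND$, we have $\max W-\min W\le2\sum_{i<j}a_{ij}+2\pi ND$. ∎

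**Remark IV.1.** A star with $N\ge3$ and uniform gain $a$ has $\lambda_2=a$. By (2), the constant $200$ cannot be replaced by any number below $1$. Nor can $\delta$ be omitted, since the all-to-all network contains this star and, for $N\ge4$, fails to synchronize globally for suitable frequencies at every gain [8, Example 2.2].

The formulation in [1] is equivalent to
$$\dot\theta=v,\qquad\dot v=-\nabla^2U(\theta)\,v,\qquad v\in\mathbf 1^\perp. \tag{8}$$
Here $\omega=v+\nabla U(\theta)$ is a first integral. Let $\mathcal G$ be the open invariant set on which its spread is less than $\lambda_2(T)/200-\delta$. When it is nonempty, $\mathcal G$ projects onto the whole torus of phases.

**Corollary IV.1.** Every solution of (8) in $\mathcal G$ converges to an equilibrium. Almost every such solution converges to a semistable equilibrium.

*Proof.* In the coordinates $(\theta,\omega)$, the system is (1) together with $\dot\omega=0$. By Theorem IV.1 and Fubini's theorem, it remains to show that the stable locked states $\theta^*(\omega)$ are semistable.

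They lie in the interior of $Q_0$ and depend smoothly on $\omega$, by the implicit function theorem. The Hessian is uniformly positive definite on $Q_0$. Hence $\|\theta-\theta^*(\omega)\|$ decreases exponentially on a ball whose radius is locally uniform in $\omega$. Each of these equilibria is therefore Lyapunov stable, and all nearby solutions converge to equilibria of the same kind. ∎

### B. The cost of global synchronization

We now choose the gains on a given connected graph $G$, with zero gains allowed. We say that gains are *$D$-cohesive* if every $\omega$ of spread at most $D$ admits a locked state in a closed half-circle. This is a static requirement, with no assertion about basins.

**Lemma IV.5.** Any $D$-cohesive gains satisfy $\lambda_2\ge D/(2\pi)$.

*Proof.* Let $\varphi\perp\mathbf 1$ be an eigenvector for $\lambda_2$, with its sign chosen so that $A=\{\varphi>0\}$ has at most $N/2$ elements. For $y=\varphi_+$ we have $y^\top Ly\le y^\top L\varphi=\lambda_2\|y\|^2$.

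Take a locked state in a half-circle for the frequencies $D\mathbf 1_A$. Represent it by $\theta_i\in[t,\pi+t]$ with $t>0$. Write $a_{ij}\sin(\theta_i-\theta_j)=\tilde a_{ij}(\theta_i-\theta_j)$ with $0\le\tilde a_{ij}=\tilde a_{ji}\le a_{ij}$. Then $\sum_j\tilde a_{ij}(\theta_i-\theta_j)\ge D/2$ for $i\in A$. Multiplying by $y_i^2/\theta_i$ and summing gives
$$\frac{D\|y\|^2}{2(\pi+t)}\le\sum_{i<j}\tilde a_{ij}(\theta_i-\theta_j)\Big(\frac{y_i^2}{\theta_i}-\frac{y_j^2}{\theta_j}\Big)\le y^\top Ly.$$
The last step is Picone's identity: the factor multiplying $\tilde a_{ij}$ equals $(y_i-y_j)^2-\theta_i\theta_j(y_i/\theta_i-y_j/\theta_j)^2$. Now let $t\to0$. ∎

In particular, a tree with $D$-cohesive gains has property (S) for all frequencies of spread at most $D/(400\pi)$.

For a general graph, assign a price $c_e>0$ to each edge and put $\operatorname{cost}(a)=\sum_ec_ea_e$. Let $d$ be the path metric on $G$ with edge lengths $\sqrt{c_e}$, and let $\rho$ be its Euclidean distortion. The first step below is the familiar duality between $\lambda_2$ and Euclidean embeddings [14].

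**Theorem IV.2.** There is an absolute constant $C$ with the following property. For any $D$-cohesive gains $a$ on $G$, there are gains $b$, supported on a spanning tree of $G$, such that
$$\operatorname{cost}(b)\le C\rho^2\operatorname{cost}(a),\qquad\text{where }\rho^2=O(\log^2N).$$
With the gains $b$, property (S) holds for every $\omega$ of spread at most $D$, and the stable state lies in an arc of length $\pi/200$.

*Proof.* Let $f$ be an embedding of distortion $\rho$. Applying the variational definition of $\lambda_2$ to each coordinate of $f$, we obtain
$$\frac{\lambda_2}{2N\rho^2}\sum_{i,j}d(i,j)^2\le\sum_{i<j}a_{ij}\|f_i-f_j\|^2\le\operatorname{cost}(a).$$
Choose the vertex $r$ that minimizes $\sum_id(i,r)^2$, and define $R>0$ by $NR^2=2\sum_id(i,r)^2$. Lemma IV.5 gives
$$NR^2\le8\pi\rho^2\operatorname{cost}(a)/D. \tag{9}$$
The set $A=\{i:d(i,r)>R\}$ has at most $N/2$ elements.

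We first connect $A$, if it is nonempty, to its complement. Take a locked state $\theta\in[0,\pi]^N$ of the gains $a$ for the frequencies $D\mathbf 1_A$. Direct each edge with unequal end phases downwards, and let $\Delta_e>0$ be its phase drop. The flow $a_e\sin\Delta_e$ is nonnegative and acyclic. Its sinks lie in $A^c$, and each vertex of $A$ is a source of strength at least $D/2$.

Let $g(i)$ be the least value of $\sum c_e/\Delta_e$ over directed paths from $i\in A$ to $A^c$. Decomposing the flow into paths gives
$$\frac D2\sum_{i\in A}g(i)\le\sum_e\frac{c_e}{\Delta_e}a_e\sin\Delta_e\le\operatorname{cost}(a). \tag{10}$$
Join each $i\in A$ to the next vertex on a minimizing path. Join the ball $A^c$ to $r$ by a shortest-path tree for $d$. Together these edges form a spanning tree rooted at $r$.

Let $m_e$ be the number of vertices that $e$ separates from $r$ in this tree, and put $b_0=200(\pi+1)D$. Set $b_e=b_0m_e/\Delta_e$ on edges of the first kind, and $b_e=b_0m_eR/\sqrt{c_e}$ on edges of the second kind. Then
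$$\operatorname{cost}(b)\le b_0\Big(\sum_{i\in A}g(i)+NR^2\Big),$$
and (9) and (10) give the bound on the cost.

Define heights by (5) for this root and these gains. The drops along a directed path add up to at most $\pi$, and the lengths $\sqrt{c_e}$ from $r$ within $A^c$ add up to at most $R$. So $\max h\le(\pi+1)/b_0=1/(200D)$. For any vector $y$, the Cauchy–Schwarz inequality gives
$$(y_i-y_r)^2\le h_i\sum_{k\ne r:\ i\in T_k}\frac{b_k}{n_k}(y_k-y_{\hat k})^2.$$
Summing over $i$ shows that the new tree has $\lambda_2\ge1/\max h\ge200D$. Theorem IV.1 now gives (S).

At the stable state, $|x_k|\le(\pi/2)Dn_k/b_k$. Therefore $|\theta_i-\theta_r|\le\pi/400$ for all $i$. ∎

**Remark IV.2.** The factor $\rho^2$ is at most $m$ for an $m$-dimensional rectangular grid with equal prices. It equals $1$ for a complete graph whose prices are squared Euclidean distances. In these cases global synchronization costs a bounded factor, whatever the size of the network.

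### C. Open chains

For a long chain, (4) asks for much more than (2). A different correction removes the gap. It uses functions of the flow through each edge, as do the Lyapunov functionals for forward–backward diffusion in [15].

**Proposition IV.1.** There is an absolute constant $C_0$ such that every open chain with $a_e\ge C_0Dn_e$ for all $e$ has property (S).

*Proof.* Fix a smooth probability density $\varphi$ supported in $(1/2,1)$, and put
$$\zeta(y)=|y|\int_0^{\pi/2}\varphi(|y|\sin t)\,dt.$$
This function is smooth and vanishes for $|y|\le1/2$. For $|y|>1$ it equals $\int\varphi(c)(1-c^2/y^2)^{-1/2}dc$. It therefore has a finite Lipschitz constant $\Lambda$.

For every $A\ge1$, the mean of $\zeta(A\sin x)$ over $x$ is
$$\frac2\pi\int_0^{\pi/2}\!\!\int_0^{\pi/2}A\varphi(A\sin x\sin t)\sin x\,dt\,dx=\int_0^1A\varphi(Au)\,du=1. \tag{11}$$
The first equality holds because the coordinate $u=\sin x\sin t$ is uniformly distributed on an octant of the unit sphere.

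Put $C_0=\max(4,34\Lambda)$ and $\lambda=C_0D$. Number the vertices along the chain. For the edge $\{k,k+1\}$, with gain $a_k$, we now write
$$x_k=\theta_k-\theta_{k+1},\qquad n_k=\min(k,N-k),\qquad p_k=\sum_{i\le k}\omega_i,$$
$$y_k=\frac{a_k\sin x_k}{n_k},\qquad m_k=\frac1{n_k}\Big|\sum_{i\le k}v_i\Big|.$$
Set $n_k,p_k,y_k,m_k$ equal to zero for $k=0$ and $k=N$. Then
$$|p_k|\le Dn_k,\qquad|y_k|\le D+m_k,\qquad n_iy_i-n_{i-1}y_{i-1}=\omega_i-v_i.$$
Since $\sum_iv_i=0$, Hardy's inequality applied from each end gives $\|m\|\le2\|v\|$.

By (11), the function
$$W=U-\sum_{k=1}^{N-1}p_k\int_0^{x_k}\Big[1-\zeta\Big(\frac{a_k\sin t}{\lambda n_k}\Big)\Big]dt$$
is defined on the torus. As in Lemma II.2, $\dot W=-\|v\|^2+\alpha^\top v$, where
$$\alpha_i=\omega_i\zeta(y_i/\lambda)+p_{i-1}\big[\zeta(y_i/\lambda)-\zeta(y_{i-1}/\lambda)\big].$$
Since $|n_i-n_{i-1}|\le1$, we have $n_{i-1}|y_i-y_{i-1}|\le D+|v_i|+|y_i|$. Hence
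$$|\alpha_i|\le(\Lambda/C_0)(3D+2m_i+|v_i|).$$

Moreover, $\alpha_i=0$ unless $|y_i|$ or $|y_{i-1}|$ exceeds $\lambda/2\ge2D$, and in that case $D\le m_i+m_{i-1}$. So in all cases
$$|\alpha_i|\le(\Lambda/C_0)(5m_i+3m_{i-1}+|v_i|).$$
Thus $\|\alpha\|\le17\Lambda\|v\|/C_0\le\|v\|/2$. Since (2) is strict, Lemma II.1 gives (S). ∎

## V. Examples

The first example shows that, once the graph has a cycle, a sufficient condition cannot consist of lower bounds on the gains alone.

**Proposition V.1.** Let $G$ be connected and let $D>0$. The following are equivalent.

(i) There is a number $a_0>0$ such that the network globally synchronizes whenever every edge of $G$ has gain at least $a_0$ and $\omega$ has spread at most $D$.

(ii) $G$ is a tree.

*Proof.* Theorem IV.1 shows that (ii) implies (i).

Suppose that $G$ has a cycle, and fix $a_0$. From a spanning tree, remove an edge lying on the cycle created by some chord. This leaves trees on two sets $A$ and $B$, which are joined by at least two edges of $G$. Choose a vertex $w$ that lies on some, but not all, of these joining edges. Give the joining edges gains of at least $a_0$, so that those at $w$ have the same total gain as the others. Give the edges of the two trees a large gain $K$, and all remaining edges the gain $a_0$. Take the frequencies $D\mathbf 1_A$.

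In the time variable $Kt$, the system is an $O(1/K)$ perturbation of two uncoupled trees of identical oscillators. The unperturbed system has the circle of equilibria
$$\theta=\pi\mathbf 1_{\{w\}}+\phi\mathbf 1_A,\qquad\phi\in S^1.$$
Its Jacobian there is symmetric, with kernel spanned by $\mathbf 1_A$ and $\mathbf 1_B$. Modulo rotation the circle is normally hyperbolic, so it persists for large $K$.

On the original circle, the contributions of the joining edges cancel. On the perturbed circle, the difference between the mean velocities of $A$ and $B$ is therefore
$$D-\Big(\frac1{|A|}+\frac1{|B|}\Big)\sum_{i\in A,\,j\in B}a_{ij}\sin(\theta_i-\theta_j)=D+o(1)$$
as $K\to\infty$. The solutions on this circle do not synchronize. ∎

The second example shows that Propositions III.1 and IV.1 do not extend to all trees. No constant multiple of the locking condition (2) can replace (4).

**Proposition V.2.** For every $I\in(0,1)$, there is a tree with $a_e\ge n_e/2$ for all $e$ that fails to synchronize globally for some frequencies of spread less than $3I$.

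*Proof.* Fix a rational number $\mu\in(0,I^2/(12\pi))$. Take a path of $\ell$ vertices, with phases $u_0,\dots,u_{\ell-1}$, natural frequency $0$ and gains $n$. Attach four groups of leaves as follows.

| Group | Attached to | Number of leaves | Gain | Frequency |
|---|---|---|---|---|
| 1 | $u_0$ | $n$ | $1$ | $\varepsilon$ |
| 2 | $u_0$ | $n$ | $1$ | $-\varepsilon$ |
| 3 | $u_0$ | $\mu n$ | $b$ | $0$ |
| 4 | $u_{\ell-1}$ | $n$ | $1$ | $\nu$ |

If $b\ge1$ and $n\ge\ell$, then $a_e\ge n_e/2$ for all $e$. We work in the original frame, on the invariant set where the leaves of group $j$ share a phase $\theta_j$. Put
$$x=\theta_3-\frac{\theta_1+\theta_2}2,\qquad\beta=\frac{\theta_1-\theta_2}2,\qquad z=\theta_4-\theta_3-\ell\arcsin I.$$

*Reduction.* As $n\to\infty$, the variables $u_j-\theta_3$ are fast. The limiting fast system has an equilibrium at $u_j-\theta_3=w+j\gamma$, where
$$\gamma=\arcsin I+\frac{z-w}\ell,\qquad\mu b\sin w=\sin\gamma-2\cos\beta\sin(x+w).$$
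Let $x\in S^1$, and let $(\beta,z,\varepsilon,\nu)$ range over a compact set. For large $b$ and $\ell$, these equations have a smooth solution $w$ that is $O(1/b)$ in $C^1$.

The negative of the fast Jacobian is a grounded path Laplacian with weights $\cos\gamma>0$, plus the positive entry $\mu b\cos w+2\cos\beta\cos(x+w)$ at $u_0$. It is positive definite, so Fenichel's theorem applies. Choosing first $b$ and $\ell$ large, and then $n$ large, we obtain a locally invariant manifold whose dynamics is arbitrarily $C^1$-close to
$$\begin{aligned}\mu\dot x&=I-(2+\mu)\cos\beta\sin x,\\ \dot\beta&=\varepsilon-\sin\beta\cos x,\\ \dot z&=\nu-I-(I+2\dot x)/(2+\mu).\end{aligned} \tag{12}$$

*A slowly running orbit.* Let $\varepsilon=0$. Let $J$ be the set of $\beta_0\in[0,\pi/2]$ for which the solution from $(x,\beta)=(-\pi/2,\beta_0)$ reaches $x=\pi/2$ with $\dot x>0$ throughout. This set is relatively open, and it does not contain $0$. It contains $\pi/2$: along that solution $\mu\dot x\ge I-3t$, so $x$ gains more than $\pi$ by the time $I/6$.

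We claim that the passage time is unbounded on $J$. Otherwise, the solution for $\beta_0=\inf J\notin J$ would reach $\pi/2$ with $\dot x\ge0$, and $\dot x$ would vanish at some time. At that time $\sin x\ne0$. If the time is interior, then
$$0=\mu\ddot x=-(2+\mu)\sin^2\beta\sin x\cos x.$$
If it is an endpoint, then $\cos x=0$. In both cases $\dot\beta=0$, so the orbit contains an equilibrium. This is impossible.

The $(x,\beta)$ equations are invariant under $(x,t)\mapsto(\pi-x,-t)$. Each $\beta_0\in J$ therefore gives an orbit from $(-\pi/2,\beta_0)$ to $(3\pi/2,\beta_0)$ with $\dot x>0$. Choose one of duration $t_0>4\pi/I$. Along it, $z$ also returns to its initial value when $\nu$ equals
$$\nu_0=I+\frac{I+4\pi/t_0}{2+\mu}\in(I,2I).$$

*Persistence.* Start (12) at $(-\pi/2,\beta_0,0)$, and let $(\Delta\beta,\Delta z)$ be the displacement when $x$ reaches $3\pi/2$. As a function of $(\varepsilon,\nu)$, it vanishes at $(0,\nu_0)$. There $\partial_\nu\Delta\beta=0$ and $\partial_\nu\Delta z=t_0$. Also $\partial_\varepsilon\Delta\beta>0$, because with $x$ as time the variational equation for $\beta$ is scalar, with positive forcing $1/\dot x$.

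This zero is nondegenerate, so it persists for suitable finite $b$, $\ell$ and $n$. The resulting frequencies have spread less than $3I$. The network then has a solution that is periodic modulo rotation, along which $\theta_3-\theta_1$ gains $2\pi$ in each period. ∎

Both propositions concern synchronization from every initial condition. We do not claim that the solutions constructed attract a set of positive measure.

## VI. Conclusions

We have shown that a Kuramoto network synchronizes from every initial condition when one of its spanning trees satisfies $\lambda_2(T)\ge200(D+\delta)$. In the formulation of [1], almost every trajectory in the corresponding open invariant set converges to a semistable equilibrium. On any connected graph, globally synchronizing gains can be chosen at $O(\log^2N)$ times the least cost of $D$-cohesive gains. For stars and chains, the gains required for all frequencies of a given spread are determined up to an absolute constant.

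Condition (4) is not necessary, as the chain shows. We have not determined the global threshold of every individual tree, or whether the factor $\log^2N$ can be reduced.
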